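\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE \bf A Short Proof of the Watermark Information Flow Bound\\
for Steady State Replay Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Weerakkody, Sinopoli, Kar and Datta on
replay attacks in linear Gaussian control systems. The defender adds a secret
Gaussian watermark to a stable controller built on a steady state Kalman
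filter, and the attacker replays an independent steady state recording. The
theorem says that the information flow, a Kullback--Leibler (KL) divergence
rate, is almost surely at least an explicit constant $\epsilon$. We prove it
by expanding one square. The watermark shifts the mean of the normal outputs
and leaves the recording unchanged, so the divergence splits into half the
energy of the normalized shift and a nonnegative remainder. No covariance
under attack has to be computed. In the same model we also verify that the
rate exists, show that it is at most $2\epsilon$, and give a linear detector
whose false alarm exponent is at least $\epsilon$.
\end{abstract}

\section{Introduction}
An operator of a cyber physical system sees the plant only through its
sensors. An adversary who controls the sensors can therefore hide behind old
measurements, and such a replay can defeat passive monitoring \cite{Mo2009}.
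Physical watermarking \cite{Mo2009,Mo2014,Mo2015} is an active response. The
operator adds a private random signal to the control input and checks that the
measurements react to it.

Weerakkody, Sinopoli, Kar and Datta \cite{WSKD} measure the visibility of an
attack by its information flow, the KL divergence per time step between the
attacked and the normal output paths. Their paper recasts several known
results in these terms. Its concluding theorem \cite[Theorem 18]{WSKD}, which
we regard as the main one, concerns a linear Gaussian plant with a steady
state Kalman filter and a stable, watermarked controller. It states that
replaying an independent steady state recording almost surely creates a
limiting flow of at least $\epsilon$, an explicit linear function of the
watermark covariance.

The proof in \cite{WSKD} passes from outputs to residues and uses mutual
information to bound the path divergence by a sum of one step divergences. It
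then imports a formula for the replayed residues from \cite{Mo2014}, computes
their means and covariances, and applies the closed form for the divergence
between Gaussians. The covariance terms are discarded by a trace and
determinant inequality from \cite{Mo2015}, and a law of large numbers handles
the means.

In this article we retain two of these ingredients: the whiteness of the
residues in normal operation, which we reprove, and the law of large numbers.
All the others are replaced by one identity, Lemma \ref{lem:shift}. The idea
is to compare the recording with a third system, the closed loop with no
watermark. The lower bound then needs only that the recording has mean zero
and is independent of the current watermark.

We add three short complements, all in the model of \cite{WSKD}. First, the
theorem is stated there for a limit, while the proof bounds the lower limit.
We show that the limit exists. Next, we bound the limit by $2\epsilon$, which
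includes the result that replay has zero limiting flow without a watermark
\cite[Theorem 17]{WSKD}. Finally, we derive the detection guarantee
\cite[Corollary 19]{WSKD} from an explicit test, without a Stein type lemma.

The tools are classical, and several have been used nearby. Lemma
\ref{lem:shift} is a Gaussian case of the Pythagorean identity for KL
divergence \cite{Csiszar}. Correlation detectors for watermarks appear in
\cite{Mo2014}, and \cite[Theorem 6]{WOS} shows that an independent forgery is
uncorrelated with the watermark response. Our convergence argument writes a
divergence in terms of entropy and residue energy, as in \cite{Bai}. For a
single measurement, bounds on the expected divergence that differ by at most
a factor of two are known; see \cite{Mo2015} and \cite[Theorem 1]{Liu}. Naha
et al.\ \cite{Naha} compute the divergence for one residue paired with one
watermark sample. These one step results rest on covariance calculations. Our
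contribution is to apply the Pythagorean identity to the whole path, which
makes such calculations unnecessary. We know of no earlier proof of the
theorem along these lines.

Sections \ref{sec:system} and \ref{sec:attack} fix the system and the attack.
Section \ref{sec:flow} defines information flow and proves the identity.
Section \ref{sec:active} contains the main theorem and its complements, and
Section \ref{sec:conclusion} concludes.

\section{System Model} \label{sec:system}
The plant has state $x_k \in \mathbb{R}^n$, input $u_k \in \mathbb{R}^p$ and
output $y_k \in \mathbb{R}^m$, related by
\begin{equation}
x_{k+1} = Ax_k + Bu_k + w_k, \quad y_k = Cx_k + v_k. \label{eq:plant}
\end{equation}
The vectors $x_0 \sim \cN(\hat{x}_0,P)$, $w_k \sim \cN(0,Q)$ and
$v_k \sim \cN(0,R)$ are mutually independent. As in
\cite[Section VII]{WSKD}, the Kalman filter is in steady state:
\begin{gather}
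\cP = CPC^\top + R \succ 0, \quad K = PC^\top \cP^{-1}, \nonumber \\
P = A(P - KCP)A^\top + Q. \label{eq:riccati}
\end{gather}
Writing $\hat{x}_k$ for the predicted state, the defender computes
\begin{align*}
\nu_k &= y_k - C\hat{x}_k, & \hat{x}_{k|k} &= \hat{x}_k + K\nu_k, \\
u_k &= L\hat{x}_{k|k} + \Delta u_k, & \hat{x}_{k+1} &= A\hat{x}_{k|k} + Bu_k.
\end{align*}
The watermark $\Delta u_k \sim \cN(0,\cQ)$, with $\cQ \succeq 0$, is
independent and identically distributed (IID), and independent of $x_0$ and
the noises. With $\cA = (A+BL)(I-KC)$ and $G = (A+BL)K$, the recursion reads
\begin{equation}
\hat{x}_{k+1} = \cA \hat{x}_k + G y_k + B\Delta u_k. \label{eq:filter}
\end{equation}
We call the controller stable if the spectral radius satisfies
$\rho(\cA) < 1$.

The watermark is drawn in advance, so the defender knows
\begin{equation*}
\theta = (\hat{x}_0, \Delta u_0, \Delta u_1, \dots).
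\end{equation*}
Let $q_\theta$ be the density of $y_{0:T} = (y_0,\dots,y_T)$ in normal
operation, given $\theta$. In particular, $q_0$ describes the loop with zero
initial estimate and no watermark.

Let $z_k = \cP^{-1/2}\nu_k$ be the normalized residue. A signal written
without a time index is stacked over $0 \le k \le T$, and $\|\cdot\|$ is the
Euclidean or operator norm. The standard innovations property of the Kalman
filter says that $z \sim \cN(0,I)$ in normal operation and
\begin{equation}
q_\theta(y) = c^{T+1} e^{-\|z\|^2/2}, \quad c = \det(2\pi\cP)^{-1/2}.
\label{eq:density}
\end{equation}
Appendix \ref{app:innovations} recalls the proof.

\section{Attack Model} \label{sec:attack}
The adversary overwrites all sensors with a recording. In \cite{WSKD} the
recording is made in steady state, at an unknown time so remote that it is
taken to be independent of the present run. The old watermark is accordingly
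treated as random. We adopt the same idealization.

\begin{definition} \label{def:replay}
In a replay attack, the defender receives the outputs of an independent,
unattacked copy of the watermarked loop in steady state. These outputs form a
zero mean stationary Gaussian process, indexed by all integers. The copy has
its own parameter $\theta'$, unknown to the defender, consisting of
$\hat{x}'_0 \sim \cN(0,\mathcal{W})$ and an independent IID watermark
$\Delta u'_k \sim \cN(0,\cQ)$, $k \ge 0$. Here $\mathcal{W}$ is the steady
state covariance of the predicted state.
\end{definition}

Thus the received path $y_{0:T}$ has the density $f = \E\, q_{\theta'}$,
which does not depend on $\theta$. Whatever the adversary does to the real
actuators has no effect on $f$.

\section{Information Flows under Watermarking} \label{sec:flow}
For densities $f$ and $q$, let $\KL{f}{q} = \int f \log (f/q)$, with natural
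logarithms. This quantity is nonnegative and convex in $f$ \cite{Cover}. The
following definition is from \cite{WSKD}.

\begin{definition}
The information flow up to time $T$ is
\begin{equation*}
IF_T = \frac{1}{T+1} \KL{f}{q_\theta}.
\end{equation*}
\end{definition}

The flow is a function of the defender's watermark, and ``almost surely''
will refer to the draw of that watermark.

We separate the contributions of $y$ and $\theta$ to the residue. Let
$H = \cP^{-1/2}C$. Solving \eqref{eq:filter} gives $z = r - \mu$, where
\begin{gather}
r_k = \cP^{-1/2} y_k - H \sum_{j=1}^{k} \cA^{j-1} G y_{k-j}, \label{eq:r} \\
\mu_k = H\xi_k, \quad \xi_{k+1} = \cA\xi_k + B\Delta u_k, \quad
\xi_0 = \hat{x}_0. \label{eq:mu}
\end{gather}
The vector $r$ is a fixed linear function of $y$, and $\mu$ is a fixed linear
function of $\theta$.

\begin{lemma} \label{lem:shift}
For every $\theta$ and every density $f$ of mean zero,
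\begin{equation}
\KL{f}{q_\theta} = \tfrac{1}{2}\|\mu\|^2 + \KL{f}{q_0}. \label{eq:shift}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:density},
\begin{equation}
\log\frac{q_0}{q_\theta}
= \frac{\|r-\mu\|^2 - \|r\|^2}{2}
= \tfrac{1}{2}\|\mu\|^2 - \mu^\top r. \label{eq:ratio}
\end{equation}
Add $\log(f/q_0)$ and integrate against $f$. The term $\mu^\top r$ is linear
in $y$, so its integral is zero.
\end{proof}

\section{Active Detection of Replay Attacks} \label{sec:active}
We can now prove \cite[Theorem 18]{WSKD}, including the existence of the
limit.

\begin{theorem} \label{thm:main}
Let the system of Section \ref{sec:system} have $\rho(\cA) < 1$ and be
subject to the replay attack of Definition \ref{def:replay}. Then $IF_T$
converges almost surely to a finite constant, and
$\lim_{T\to\infty} IF_T \ge \epsilon$, where
\begin{equation*}
\epsilon = \tfrac{1}{2}\tr\left(\cP^{-1}C\Sigma C^\top\right), \quad
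\Sigma = \cA\Sigma\cA^\top + B\cQ B^\top.
\end{equation*}
\end{theorem}
\begin{proof}
\emph{The bound.} Extend the watermark to an IID sequence on all integers,
and let $\bar{\xi}_k = \sum_{j \ge 1} \cA^{j-1} B \Delta u_{k-j}$. As a
stable filter of an IID sequence, this process is stationary and ergodic. Its
covariance is $\Sigma$, so by Birkhoff's ergodic theorem the time average of
$\|H\bar{\xi}_k\|^2$ tends almost surely to its mean
$\tr(H\Sigma H^\top) = 2\epsilon$. The difference
$\xi_k - \bar{\xi}_k = \cA^k(\xi_0 - \bar{\xi}_0)$ is square summable, so
replacing $\xi_k$ by $\bar{\xi}_k$ changes $\|\mu\|$ by an amount bounded in
$T$. Therefore
\begin{equation}
\frac{\|\mu\|^2}{2(T+1)} \to \epsilon \quad \text{almost surely.}
\label{eq:energy}
\end{equation}
Since $\KL{f}{q_0} \ge 0$, Lemma \ref{lem:shift} gives
$\liminf IF_T \ge \epsilon$.

\emph{Existence of the limit.} The last term of \eqref{eq:shift} is
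deterministic. With $h$ and $\E$ denoting differential entropy and
expectation for the recording, \eqref{eq:density} gives
\begin{equation*}
\frac{\KL{f}{q_0}}{T+1}
= -\log c - \frac{h(y_{0:T})}{T+1} + \sum_{k=0}^T \frac{\E\|r_k\|^2}{2(T+1)}.
\end{equation*}
The ratio $h(y_{0:T})/(T+1)$ is the average of the numbers
$h(y_k \mid y_{0:k-1})$, which are nonincreasing by stationarity. It is at
least $-\log c$ because $f \le c^{T+1}$, so it converges. Again by
stationarity, $r_k$ has the law of
$\cP^{-1/2}y_0 - H\sum_{j=1}^k \cA^{j-1}Gy_{-j}$, which converges in mean
square because $\sum_j \|\cA^j\| < \infty$. Hence $\E\|r_k\|^2$ converges,
and so does its average.
\end{proof}

The proof also explains the constant. Its first part gives
$\liminf IF_T \ge \epsilon$ for any zero mean forgery with densities that is
independent of the watermark, even one that is neither Gaussian nor
stationary. The forgery $f = q_0$, which simulates the unwatermarked loop,
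has limiting flow exactly $\epsilon$. A recording carries an old watermark,
and this can at most double the flow.

\begin{corollary} \label{cor:upper}
Under the assumptions of Theorem \ref{thm:main},
$\lim_{T\to\infty} IF_T \le 2\epsilon$ almost surely. In particular,
$IF_T \to 0$ when $\cQ = 0$.
\end{corollary}
\begin{proof}
Define $\xi'$ and $\mu'$ from $\theta'$ by \eqref{eq:mu}. Under
$q_{\theta'}$ we have $r \sim \cN(\mu',I)$, so \eqref{eq:ratio} yields
$\KL{q_{\theta'}}{q_0} = \frac12\|\mu'\|^2$. By convexity,
\begin{equation*}
\KL{f}{q_0} \le \tfrac12 \E\|\mu'\|^2
= \tfrac12 \sum_{k=0}^T \tr\left(H \Cov(\xi'_k) H^\top\right).
\end{equation*}
Here
$\Cov(\xi'_k) = \Sigma + \cA^k(\mathcal{W}-\Sigma)(\cA^k)^\top \to \Sigma$,
so the right side divided by $T+1$ tends to $\epsilon$. Now use
\eqref{eq:shift} and \eqref{eq:energy}.
\end{proof}

Finally, the term $\mu^\top r$ that vanished in Lemma \ref{lem:shift} is
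itself a test statistic. For a given $\theta$, let $\alpha_T$ and $\beta_T$
be the probabilities of an alarm at time $T$ in normal operation and under
replay, respectively. The next statement implies \cite[Corollary 19]{WSKD}.

\begin{corollary} \label{cor:detector}
Under the assumptions of Theorem \ref{thm:main}, let $0 < \delta < 1$. There
is a constant $t > 0$ such that the detector which raises an alarm at time
$T$ exactly when $\mu^\top r \le t\|\mu\|$ has $\beta_T \ge 1-\delta$ for all
$T$ and $\theta$, and almost surely
\begin{equation*}
\liminf_{T\to\infty} -\frac{\log\alpha_T}{T+1} \ge \epsilon.
\end{equation*}
\end{corollary}
\begin{proof}
The two tail estimates are in Appendix \ref{app:detector}.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
The watermark bound of \cite{WSKD} follows from one likelihood ratio, the
nonnegativity of the KL divergence, and the ergodic theorem. For a stable
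controller and an independent steady state recording, the limiting flow lies
between $\epsilon$ and $2\epsilon$, and a correlation test has false alarm
exponent at least $\epsilon$. Like the original theorem, these results do not
cover an adversary who can observe the current watermark or its effect on the
plant and adapt the forged outputs to it.

\appendices

\section{Proof of Equation \eqref{eq:density}} \label{app:innovations}
This is the usual innovations argument \cite{AM}. Fix $\theta$ and let
$e_k = x_k - \hat{x}_k$. In normal operation the input cancels, leaving
\begin{equation*}
\nu_k = Ce_k + v_k, \quad e_{k+1} = A(e_k - K\nu_k) + w_k.
\end{equation*}
All these vectors are jointly Gaussian with mean zero. Suppose that $e_k$ has
covariance $P$ and is independent of $\nu_{0:k-1}$, as is true for $k=0$.
Then $\nu_k$ has covariance $\cP$ and is independent of $\nu_{0:k-1}$. The
vector $e_k - K\nu_k$ has covariance $P - KCP$. It is uncorrelated with
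$\nu_{0:k-1}$, and also with $\nu_k$ because $PC^\top - K\cP = 0$. By
\eqref{eq:riccati}, $e_{k+1}$ has covariance $P$ and is independent of
$\nu_{0:k}$. By induction the $\nu_k$ are IID $\cN(0,\cP)$. The map
$y \mapsto \nu$ is affine and triangular with unit diagonal, so its Jacobian
determinant is one, and \eqref{eq:density} follows.

\section{Proof of Corollary \ref{cor:detector}} \label{app:detector}
Under replay, $r \sim \cN(\mu',I)$ given $\theta'$. Hence $r$ has mean zero
and covariance $I + \Cov(\mu')$. For $j \ge 0$, the block of $\Cov(\mu')$ in
position $(k+j,k)$ is $H\cA^j\Cov(\xi'_k)H^\top$. Summing the norms of the
block diagonals gives $\|\Cov(r)\| \le \kappa$ for every $T$, where
\begin{equation*}
\kappa = 1 + 2\|H\|^2 \sup_k \|\Cov(\xi'_k)\| \sum_{j\ge0}\|\cA^j\| < \infty.
\end{equation*}
Take $t = \sqrt{\kappa/\delta}$ and fix $\theta$. If $\mu = 0$, the detector
always raises an alarm. Otherwise, Chebyshev's inequality gives
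\begin{equation*}
1 - \beta_T = \Pr\left(\mu^\top r > t\|\mu\|\right) \le \kappa/t^2 = \delta.
\end{equation*}
In normal operation $r \sim \cN(\mu,I)$, so
$\mu^\top r/\|\mu\| \sim \cN(\|\mu\|,1)$ when $\mu \ne 0$. The Gaussian tail
bound gives
\begin{equation*}
\alpha_T \le \exp\left(-\tfrac12 \max\{\|\mu\| - t,\,0\}^2\right),
\end{equation*}
which also holds when $\mu = 0$. The exponent follows from
\eqref{eq:energy}.

\begin{thebibliography}{99}

\bibitem{Mo2009}
Y.~Mo and B.~Sinopoli, ``Secure control against replay attacks,'' in
\emph{47th Annual Allerton Conference on Communication, Control, and
Computing}, 2009, pp. 911--918.

\bibitem{Mo2014}
Y.~Mo, R.~Chabukswar, and B.~Sinopoli, ``Detecting integrity attacks on SCADA
systems,'' \emph{IEEE Transactions on Control Systems Technology}, vol.~22,
no.~4, pp. 1396--1407, 2014.

\bibitem{Mo2015}
Y.~Mo, S.~Weerakkody, and B.~Sinopoli, ``Physical authentication of control
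systems: Designing watermarked control inputs to detect counterfeit sensor
outputs,'' \emph{IEEE Control Systems Magazine}, vol.~35, no.~1, pp. 93--109,
2015.

\bibitem{WSKD}
S.~Weerakkody, B.~Sinopoli, S.~Kar, and A.~Datta, ``Information flow for
security in control systems,'' arXiv:1603.05710, 2016.

\bibitem{Csiszar}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and
minimization problems,'' \emph{The Annals of Probability}, vol.~3, no.~1,
pp. 146--158, 1975.

\bibitem{WOS}
S.~Weerakkody, O.~Ozel, and B.~Sinopoli, ``A Bernoulli-Gaussian physical
watermark for detecting integrity attacks in control systems,''
arXiv:1710.01105, 2017.

\bibitem{Bai}
C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in
stochastic control systems: Detectability and performance tradeoffs,''
arXiv:1704.00748, 2017.

\bibitem{Liu}
H.~Liu, Y.~Mo, J.~Yan, L.~Xie, and K.~H. Johansson, ``An online approach to
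physical watermark design,'' arXiv:1911.01868, 2019.

\bibitem{Naha}
A.~Naha, A.~Teixeira, A.~Ahl\'en, and S.~Dey, ``Sequential detection of
replay attacks,'' arXiv:2012.10748, 2020.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{AM}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall,
1979.

\end{thebibliography}
\end{document}
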